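# OPTIMAL RATES OF IDENTIFICATION FOR RECURRENT NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

We determine how accurately the weights of an Elman network with hidden state can be recovered from one noisy record of length $T$. For almost every stable tanh network, of any size, the optimal rate for the recurrent and input weights is $T^{-1/2}$, $(T\log T)^{-1/2}$, or $T^{-1/\alpha}$ according as $\alpha>2$, $\alpha=2$, or $\alpha<2$. Here $\alpha$ is the order at which the moments of the gradients begin to explode. One estimator attains all these rates. Every $\alpha>0$ occurs, and $\alpha$ tends to one as the sigmoid approaches the Heaviside function.

## 1. INTRODUCTION

The structure theory of recurrent neural networks was developed as groundwork for a statistical theory like that of linear systems (Hannan and Deistler, 1988). Albertini and Sontag (1993), Albertini and Dai Pra (1995a), and Al-Falou and Trummer (2003) proved that the exact input-output map of a minimal network with an admissible input matrix fixes the weights up to symmetries. The last of these papers singles out the Heaviside function as a special case, and it leaves open the estimation of the weights from a finite record. Later results on identifiability of feedforward networks (Vlačić and Bölcskei, 2021; Grohs and Trödler, 2026) do not address this question.

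In this paper we find the optimal rate of estimation. The model is analytic, its state is bounded, and its noise is Gaussian, so one would expect the rate $T^{-1/2}$ whenever the network is stable. This expectation is wrong on an open set of stable networks in every dimension. Let $\alpha$ be the supremum of those $s$ for which $E\|\partial x_t/\partial x_0\|^s$ decays exponentially. Theorem 4.3 shows that the optimal rate for the recurrent and input weights is

$$
r_T=\begin{cases}T^{-1/2},&\alpha>2,\\ (T\log T)^{-1/2},&\alpha=2,\\ T^{-1/\alpha},&\alpha<2.\end{cases}\tag{1}
$$

Thus exploding gradients, which obstruct training (see Mikhaeil, Monfared, and Durstewitz, 2022), increase the information in the data. The theorem covers all stable networks outside an explicit closed null set. One input and one output suffice, and the input may be the output itself, as in a time series model. Theorem 4.5 shows that $r_T$ can be smaller than any prescribed power of $T$. It also shows that in the Heaviside limit the exponent tends to that of the rate $1/T$ known from threshold autoregression (Chan, 1993).

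Earlier statistical results exclude this behavior by assumption. Kuan, Hornik, and White (1994) study learning in recurrent networks under a contraction condition. Oymak (2019) and Foster, Rakhlin, and Sarkar (2020) assume that the state is observed. The closest work concerns observation-driven time series (Straumann and Mikosch, 2006; Wintenberger, 2013; Blasques, Gorgi, Koopman, and Wintenberger, 2018). It gives consistency under invertibility conditions, and root-$T$ normality under further moment conditions whose analogue here is $\alpha>2$.

Several of our tools are borrowed. The exponent $\alpha$ is the tail index of Kesten (1973) and Goldie (1991). Pikovsky (1992) derived power laws heuristically for the separation of systems driven by a common noise. The construction of sub- and supermartingales from moment Lyapunov eigenfunctions is due to Baxendale and Stroock (1988); see Goverse, Homburg, and Lamb (2025) for circle maps. Such arguments need nondegeneracy hypotheses, which are not evident when one input drives many hidden neurons. Our main structural step, Lemmas 3.4–3.6, derives them from admissibility and two generic conditions on the recurrent weights.

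## 2. BASIC NOTATION AND DEFINITIONS

We consider the system

$$
x_{t+1}=\sigma(Ax_t+Bu_t),\qquad y_t=Cx_t+\varepsilon_t,\qquad u_t=\Gamma y_t+\eta_t,\tag{2}
$$

where $x_t\in X=[-1,1]^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^p$, and $\sigma=\tanh$ in each coordinate. The variables $\varepsilon_t\sim N(0,\tau^2I)$ and $\eta_t\sim N(0,\Sigma_\eta)$ are all independent. The quantities $\tau>0$, $\Gamma$, and $\Sigma_\eta$ are given, and $\Sigma=\tau^2\Gamma\Gamma'+\Sigma_\eta$ is positive definite. We observe $(u_t,y_t)$ for $0\le t\le T$. The parameter $\theta=(A,B,C)$ and the initial state $x_0$ are unknown.

For $\Gamma=0$ the input is exogenous. For $\Gamma=I$ and $\Sigma_\eta=0$, (2) is a nonlinear ARMA model in innovations form. In all cases $u_t$ is $N(\Gamma Cx_t,\Sigma)$ given the past, so $(x_t)$ is a Markov chain. We call a finite input sequence a *word*. The density of a word is positive and is jointly continuous in the word and $x_0$.

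We write $A_i,B_i$ for rows, $e_i$ for unit vectors, $|\cdot|$ for the Euclidean norm of an array, and $\|\cdot\|$ for the operator norm. The group $\mathcal G_n$ of signed permutation matrices acts by $G\theta=(GAG',GB,CG')$. The pairs $(\theta,x_0)$ and $(G\theta,Gx_0)$ generate the same data.

**DEFINITION 2.1.** *The matrix $B$ is admissible if $B_i\ne0$ and $B_i\ne\pm B_j$ for $i\ne j$. The network $\theta$ is regular if $B$ is admissible, $C\ne0$, and $A$ is invertible and irreducible.*

Admissibility is the hypothesis of Al-Falou and Trummer (2003). Irreducibility means that the directed graph of the nonzero entries of $A$ is strongly connected. Equivalently, no coordinate subspace other than $0$ and $\mathbb R^n$ is invariant under $A$. Regular networks form an open set of full measure. From now on $\theta$ is regular. Put

$$
z_t=Ax_t+Bu_t,\quad D(z)=\operatorname{diag}(\operatorname{sech}^2z_i),\quad J_t=D(z_t)A,\quad \Phi_t=J_{t-1}\cdots J_0 .
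$$

Thus $\Phi_t=\partial x_t/\partial x_0$, with the inputs held fixed.

By admissibility, for a dense set of vectors $u_*$ the entries of $b=Bu_*$ are nonzero and have distinct absolute values. Fix one such vector. Uniformly in $x\in X$,

$$
\sigma(Ax+\xi b)\to x_*:=\operatorname{sign}(b),\qquad D(Ax+\xi b)\to0\qquad(\xi\to\infty).\tag{3}
$$

Let $K$ be the closure of the set of states reachable from $x_*$. By (3), every nonempty closed set of states that is invariant under all inputs contains $K$. The set $K$ is connected, because the states reachable in exactly $t$ steps form a connected set whose closure contains $x_*$. Lemma 3.3 shows that the chain has a unique stationary law $\pi$.

**DEFINITION 2.2.** *The network is stable if $\lambda=\lim t^{-1}E_\pi\log\|\Phi_t\|<0$. Its moment Lyapunov function and, if it is stable, its index are*

$$
\Lambda(s)=\lim_{t\to\infty}\frac1t\log\max_{x\in K}E_x\|\Phi_t\|^s\quad(s\ge0),\qquad \alpha=\sup\{s:\Lambda(s)<0\}.
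$$

Both limits exist by subadditivity. The function $\Lambda$ is finite and convex, and $\Lambda(0)=0$. By Lemma 3.3, $\alpha\in(0,\infty]$. Hence $\Lambda<0$ on $(0,\alpha)$, and if $\alpha$ is finite then $\Lambda(\alpha)=0$ and $\Lambda>0$ on $(\alpha,\infty)$.

We compare $\theta$ with an arbitrary network $\tilde\theta$ with $n$ neurons. It starts at $\tilde x_0\in X$ and is fed the same inputs, so $\tilde x_{t+1}=\sigma(\tilde A\tilde x_t+\tilde Bu_t)$. Put

$$
h=|(\tilde A-A,\tilde B-B)|,\quad d_t=\tilde x_t-x_t,\quad \Delta_t=\tilde C\tilde x_t-Cx_t,\quad S_T=\sum_{t=1}^T|\Delta_t|^2 .
$$

Expectations are taken under $\theta$. The letters $c$ and $L$ denote small and large positive constants that may change from line to line. They do not depend on $\tilde\theta$, $T$, or the initial states. The same applies to the constants in $\lesssim$ and $\asymp$.

**DEFINITION 2.3.** *Let $\Theta$ be a closed ball about the origin with $\theta$ in its interior, and let $\beta=1/(8\tau^2)$. The estimator $\hat\theta_T$ is a draw from the density on $\Theta$ proportional to*

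$$
\exp\Big(-\beta\sum_{t=1}^T|y_t-\tilde C\tilde x_t|^2\Big),\qquad \tilde x_0=0.\tag{4}
$$

**Remark 2.4.** This is a fractional posterior (see Bhattacharya, Pati, and Yang, 2019). It does not use $\alpha$ or $x_0$, and $\Theta$ may contain chaotic and nonminimal networks. We avoid least squares, which can be inconsistent for model classes that contain chaotic systems (McGoff and Nobel, 2020).

## 3. SOME BASIC RESULTS

We first need identifiability over a finite horizon, in quantitative form. Part (i) of the next lemma follows the recursive argument of Albertini and Dai Pra (1995a) and Al-Falou and Trummer (2003). Part (ii) uses a pole argument as in Fukumizu (1996). The derivative of a trajectory in a direction $(\dot x_0,\dot A,\dot B)$ satisfies

$$
\dot z_t=A\dot x_t+\dot Ax_t+\dot Bu_t,\qquad \dot x_{t+1}=D(z_t)\dot z_t.\tag{5}
$$

**LEMMA 3.1.**

*(i) If $S_{n+1}=0$ for all words, then $\tilde\theta=G\theta$ and $\tilde x_0=Gx_0$ for some $G\in\mathcal G_n$.*

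*(ii) For $\tilde\theta$ near $\theta$ and all initial states, $ES_{n+1}\gtrsim|d_0|^2+|\tilde\theta-\theta|^2$.*

**Proof.** Call $i_0,\dots,i_r$ a chain if column $i_0$ of $C$ is nonzero and all $A_{i_ki_{k+1}}\ne0$. By irreducibility, every index ends a chain with $r\le n-1$.

(i) Nonconstant functions $u\mapsto\tanh(a+w'u)$ whose parameters $(a,w)$ are distinct up to sign are linearly independent modulo constants (Sussmann, 1992). Suppose that $\ell x_t\equiv\tilde\ell\tilde x_t$ for row vectors $\ell,\tilde\ell$ and some $t\ge1$, and that $\ell_i\ne0$. Varying $u_{t-1}$, we find an index $j$ and a sign with

$$
B_i=\pm\tilde B_j,\qquad A_ix_{t-1}=\pm\tilde A_j\tilde x_{t-1}.\tag{6}
$$

There are finitely many choices, and the second equation is analytic in the earlier inputs. Hence one choice works for all words.

Apply this step along a chain, beginning at $t=r+1$ and also at $t=r+2$. Every row of $B$ then occurs in $\tilde B$ up to sign. After a signed permutation we have $\tilde B=B$, which forces $j=i$ and the plus sign in (6). We obtain $Ax_0=\tilde A\tilde x_0$, hence $x_1\equiv\tilde x_1$, and also $Ax_1\equiv\tilde Ax_1$ and $Cx_1\equiv\tilde Cx_1$. The values of $x_1$ span $\mathbb R^n$. Thus $\tilde A=A$, $\tilde C=C$, and $\tilde x_0=x_0$.

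(ii) Otherwise there is a sequence with $\tilde\theta\to\theta$ and convergent initial states along which the ratio of the two sides tends to zero. By (i), and because $GB=B$ only for $G=I$, we have $d_0\to0$. Normalize the differences, pass to a subsequence, and use Fatou's lemma. This gives a nonzero direction $(\dot x_0,\dot A,\dot B,\dot C)$ with $\dot Cx_t+C\dot x_t\equiv0$ for $1\le t\le n+1$.

Suppose that $\dot\ell x_t+\ell\dot x_t\equiv0$ for some $t\ge1$. Put $u_{t-1}=\xi u_*$, $a=Ax_{t-1}$, and $\dot a=\dot Ax_{t-1}+A\dot x_{t-1}$. Then

$$
\sum_i\big[\dot\ell_i\tanh(a_i+b_i\xi)+\ell_i(\dot a_i+\xi\dot B_iu_*)\operatorname{sech}^2(a_i+b_i\xi)\big]=0 .
$$

For the largest $|b_i|$, only the $i$th summand can have a pole at the nonreal point $(\pi\sqrt{-1}/2-a_i)/b_i$. The absence of a double pole gives $\ell_i\dot a_i=\ell_i\dot B_iu_*=0$, and the absence of a simple pole then gives $\dot\ell_i=0$. Continue in decreasing order of $|b_i|$, and vary $u_*$. We conclude that $\dot\ell=0$, and that $\ell_i\ne0$ implies $\dot B_i=0$ and $\dot A_ix_{t-1}+A_i\dot x_{t-1}\equiv0$. Following chains gives $\dot C=0$, $\dot B=0$, $\dot A=0$, and $A\dot x_0=0$, a contradiction. ■

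The next observation will be used three times. Each time we combine it with the linear independence, for fixed $z$, of the functions

$$
\cosh^2(z_j+b_j\xi),\qquad \sinh2(z_j+b_j\xi),\qquad \xi\sinh2(z_j+b_j\xi),\qquad j=1,\dots,n.\tag{7}
$$

They are independent because the exponents $\pm2b_j$ are distinct and nonzero.

**LEMMA 3.2.** *Let $S\supseteq\operatorname{Im}B$ be a subspace such that $v\in S$ and $(A^{-1}v)_j\ne0$ imply $e_j\in S$. Then $S=\mathbb R^n$.*

**Proof.** Let $S^0$ be the span of the unit vectors $e_j$ that lie in $S$. Then $A^{-1}S\subseteq S^0\subseteq S$, so $S=S^0$ by dimension. This coordinate subspace contains $b$, which has no zero entry. ■

Fix $x_0=x$, and let $U_t$ be the image of the derivative of $(u_0,\dots,u_t)\mapsto z_t$. It does not depend on $u_t$, and

$$
U_0=\operatorname{Im}B,\qquad U_{t+1}=AD(z_t)U_t+\operatorname{Im}B.\tag{8}
$$

Let $\Omega(x)$ be the set of points $z_t$ reached by words with $U_t=\mathbb R^n$. This set is open, and it is mapped into itself by $z\mapsto z+Bu$ and by $z\mapsto A\sigma(z)$. Locally on $\Omega(x)$, a word leading to $z$ can be chosen as an analytic function of $z$. Part (i) below is a form of forward accessibility (compare Albertini and Dai Pra, 1995b).

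**LEMMA 3.3.**

*(i) There is a $k$ such that, for every $x_0\in X$, the map $(u_0,\dots,u_{k-1})\mapsto x_k$ has rank $n$ almost everywhere. In particular, $\Omega(x_0)\neq\emptyset$.*

*(ii) The chain converges in total variation to a unique stationary law $\pi$, geometrically and uniformly in $x_0$. Moreover $P(x_t\notin K)\lesssim e^{-ct}$.*

*(iii) The network is stable if and only if $\Lambda(s)<0$ for some $s>0$.*

**Proof.**

(i) Fix $x_0$. Consider all words for which $\dim U_t$ is maximal, and let $S$ be the intersection of their spaces $U_t$. In such a word, replace $u_t$ by $u_t+\xi u_*$ and append an input. By (8) and maximality, the new space is $AD(z_t+\xi b)U_t$, and it contains $S$. Hence for $v\in S$ and $w=A^{-1}v$,

$$
\sum_jw_j\cosh^2(z_{t,j}+b_j\xi)\,e_j\in U_t\quad\text{for all }\xi .
$$

By (7), $e_j\in U_t$ whenever $w_j\ne0$. This holds for every maximal word, so Lemma 3.2 gives $S=\mathbb R^n$. Full rank persists when a word is extended or $x_0$ is slightly changed. Compactness gives a common $k$, and analyticity gives full rank almost everywhere.

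(ii) By the implicit function theorem, for all $x_0$ near $x_*$ the law of $x_k$ dominates a fixed multiple of Lebesgue measure on a fixed ball in $\sigma(\Omega(x_*))\subseteq K$. By (3), the chain comes that close to $x_*$ in one step with probability bounded below. This is Doeblin's condition. The last assertion follows because $K$ is invariant.

(iii) Since $\pi(K)=1$, Jensen's inequality gives $s\lambda\le\Lambda(s)$. Conversely, let $\lambda<0$. For some $j$ the bounded function $g(x)=E_x\log\|\Phi_j\|$ has $\pi(g)<0$. By (ii), $E_x\log\|\Phi_{Nj}\|\le N\pi(g)+L\le-1$ for all $x$ if $N$ is large. For this $N$, the variable $|\log\|\Phi_{Nj}\||$ is bounded by a multiple of $1+\sum_{t<Nj}|u_t|$. Therefore $\max_xE_x\|\Phi_{Nj}\|^s\le1-s+Ls^2<1$ for small $s$. ■

Two degeneracies could make some weights harder to estimate than others. There might be state-dependent directions in which errors never grow. A change of weights might also amount, to first order, to a nonlinear change of state coordinates. The following lemma serves to exclude both.

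**LEMMA 3.4.** *Let $\Omega=\Omega(x)$ for some $x\in X$.*

*(i) Let $\mathcal L(z)$, $z\in\Omega$, be an analytic field of subspaces with*

$$
\mathcal L(z+Bu)=\mathcal L(z),\qquad \mathcal L(A\sigma(z))=AD(z)\mathcal L(z).
$$

*Then every $\mathcal L(z)$ is a coordinate subspace.*

*(ii) Let $\psi:\Omega\to\mathbb R^n$ be analytic, with*

$$
\psi(z+Bu)=\psi(z)+\dot Bu,\qquad \psi(A\sigma(z))=AD(z)\psi(z)+\dot A\sigma(z).\tag{9}
$$

*Then $\dot A=0$ and $\dot B=0$.*

**Proof.** If $w=A^{-1}v$, the derivative of $z\mapsto A\sigma(z)$ in the direction $D(z)^{-1}w$ equals $v$. We differentiate in this direction in both parts.

(i) Let $\Pi(z)$ be the orthogonal projection on $\mathcal L(z)$, and put $Q=I-\Pi$. The subspace $S=\{v:\partial_v\Pi\equiv0\}$ contains $\operatorname{Im}B$. Take $v\in S$ and differentiate the identity $Q(A\sigma(z))AD(z)\Pi(z)=0$. The first factor has derivative zero. Since $Q(A\sigma(z))AD(z)$ and $Q(z)$ have the same kernel, the result is

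$$
\sum_jw_j\big[\cosh^2z_j\;Q\,\partial_j\Pi-\sinh2z_j\;Q\,e_je_j'\,\Pi\big]=0 .
$$

The matrices in this formula are constant along the line $z+\xi b$. By (7), $w_j\ne0$ implies $Q\,\partial_j\Pi\equiv0$ and $Qe_je_j'\Pi\equiv0$.

Differentiating $\Pi^2=\Pi$ gives $Q\,\partial_j\Pi=(\partial_j\Pi)\Pi$, and $\partial_j\Pi$ is the sum of this matrix and its transpose. Hence $e_j\in S$, and Lemma 3.2 gives $S=\mathbb R^n$. Taking $v=Ae_j$, we see that $\mathcal L(z)$ is invariant under every coordinate projection $e_je_j'$.

(ii) Let $M(z)$ be the Jacobian of $\psi$. It is constant along $\operatorname{Im}B$, and $M(z)B=\dot B$. Thus the subspace $S$ of those $v$ for which $M(z)v$ is constant on $\Omega$ contains $\operatorname{Im}B$. For $v\in S$, the vector $q=A^{-1}(Mv-\dot Aw)$ is constant. Differentiating the second identity in (9) gives

$$
q_i\cosh^2z_i=\sum_jM_{ij}(z)w_j\cosh^2z_j-w_i\psi_i(z)\sinh2z_i,\qquad i=1,\dots,n .
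$$

Along the line $z+\xi b$, the matrix $M$ is constant and $\psi$ is affine in $\xi$. By (7), $M_{ij}w_j\equiv0$ for $i\ne j$, and $w_i\psi_i\equiv0$. If $w_j\ne0$, it follows that $\psi_j\equiv0$, so $M_{jj}\equiv0$ and $Me_j\equiv0$. Hence $e_j\in S$, and Lemma 3.2 gives $S=\mathbb R^n$. Taking $v=Ae_j$ for each $j$ shows that $\psi\equiv0$. Since $\sigma(\Omega)$ is open and nonempty, (9) yields the assertion. ■

We now construct functions on which the linearized dynamics act, in the mean, as a scalar. The existence argument is of Krein–Rutman type (compare Bonsall, 1958).

**LEMMA 3.5.** *For every $s>0$ there is a continuous function $V_s$ on $K\times\mathbb R^n$ with*

$$
V_s(x,v)\asymp|v|^s,\qquad E_xV_s(x_1,J_0v)=e^{\Lambda(s)}V_s(x,v),
$$

*and, for $0<\gamma\le\min(s,1)$,*

$$
|V_s(x,v)-V_s(x,w)|\lesssim|v-w|^\gamma(|v|+|w|)^{s-\gamma}.\tag{10}
$$

*In particular, uniformly in $x\in K$, $v$, and $t$,*

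$$
E_x|\Phi_tv|^s\asymp e^{t\Lambda(s)}|v|^s.\tag{11}
$$

**Proof.** Consider the continuous functions $f\ge0$ on $K\times\mathbb R^n$ such that $f(x,\xi v)=|\xi|^sf(x,v)$ and $f^{1/\max(s,1)}$ is subadditive in $v$. They form a convex cone, which is closed in the norm $\|f\|=\max_{x,|v|=1}f(x,v)$. By Minkowski's inequality, the operator $\mathcal Pf(x,v)=E_xf(x_1,J_0v)$ preserves the cone. By subadditivity, its elements of norm at most one satisfy (10) with a common constant.

(i) *Compactness.* Take $k$ from Lemma 3.3(i). We claim that the functions $\mathcal P^kf$, for $f$ in the cone with $\|f\|\le1$, are equicontinuous on $K\times\{|v|=1\}$. Equicontinuity in $v$ follows from (10).

Fix $x\in K$ and $\epsilon>0$. Choose a compact set of words of full rank that has $P_x$-probability at least $1-\epsilon$. For $\bar x$ near $x$, correct each word $\mathbf u$ within the row space of $\partial x_k/\partial\mathbf u$. The implicit function theorem gives a map $\phi_{\bar x}$ on a neighborhood of the compact set with

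$$
x_k(\bar x,\phi_{\bar x}(\mathbf u))=x_k(x,\mathbf u).
$$

As $\bar x\to x$, this map tends to the identity in $C^1$, so it is eventually injective on the compact set. Use it to change variables in $\mathcal P^kf(\bar x,v)$. The first argument of $f$ is then the same as in $\mathcal P^kf(x,v)$, while the second argument and the density converge uniformly. By (10),

$$
\limsup_{\bar x\to x}\ \sup_{\|f\|\le1,\,|v|=1}|\mathcal P^kf(\bar x,v)-\mathcal P^kf(x,v)|\le2\epsilon\|A\|^{ks}.
$$

This proves the claim.

(ii) *Existence.* Let $f_0=|v|^s$, so that $\|\mathcal P^tf_0\|^{1/t}\to e^{\Lambda(s)}$. For $r>e^{\Lambda(s)}$ put $g_r=\sum_{t\ge0}r^{-t}\mathcal P^tf_0$. Then

$$
\mathcal Pg_r=r(g_r-f_0)\le r(1-1/\|g_r\|)\,g_r .
$$

Since $f_0\le g_r$, iteration gives $e^{\Lambda(s)}\le r(1-1/\|g_r\|)$. Hence $\|g_r\|\to\infty$ as $r\downarrow e^{\Lambda(s)}$. The functions $\bar g_r=g_r/\|g_r\|$ therefore satisfy $\mathcal P\bar g_r-r\bar g_r\to0$, and thus $\bar g_r-r^{-k}\mathcal P^k\bar g_r\to0$. By (i), a subsequence converges to an element $V_s$ of the cone with $\|V_s\|=1$ and $\mathcal PV_s=e^{\Lambda(s)}V_s$.

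(iii) *Positivity.* The set $N(x)=\{v:V_s(x,v)=0\}$ is a subspace. The eigenvalue equation and continuity give $J_0N(x_0)\subseteq N(x_1)$ for every input. The states at which $\dim N$ is maximal form a closed invariant set, which must be $K$. Thus $N$ has constant dimension, less than $n$, and is continuous.

On $\Omega(x_*)$ put $\mathcal L(z)=D(z)^{-1}N(\sigma(z))$. Along any word from $x_*$ we have $\mathcal L(z_t)=AN(x_t)=A\Phi_tN(x_*)$. Hence $\mathcal L$ is analytic and satisfies the hypotheses of Lemma 3.4(i). So $N(x)$ is a coordinate subspace for $x\in\sigma(\Omega(x_*))$. This set is invariant and therefore dense in $K$. As $K$ is connected, $N$ is one fixed coordinate subspace. Now $D(z)AN=N$ gives $AN=N$, and irreducibility gives $N=0$. Compactness yields $V_s\asymp|v|^s$. ■

The last lemma of this section says that every change of $(A,B)$ is amplified with positive probability.

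**LEMMA 3.6.** *Suppose that $\Lambda(s)>0$ for some $s$. For every $R>0$ there are $k$ and $c>0$ with the following property. For all $x_0\in K$, $\tilde x_0\in X$, and all $\tilde\theta$ with sufficiently small $h>0$, there is a $j\le k$ such that $P(|d_j|>Rh)\ge c$.*

**Proof.** If $|d_0|>Rh$, take $j=0$. Otherwise write $(d_0,\tilde A-A,\tilde B-B)=h(\dot x_0,\dot A,\dot B)$. The data $(x_0,\dot x_0,\dot A,\dot B)$ lie in a compact set on which $|(\dot A,\dot B)|=1$. The quotient $d_t/h$ is a continuous function of $h$, the data, and the word. It extends continuously to $h=0$, where it equals $\dot x_t$ from (5). By compactness it suffices to show, for fixed data, that $\dot x_t$ is unbounded over all words.

Suppose that it is bounded. Assume that two words, possibly of different lengths, lead to the same $z$ but to different values of $\dot z$. They then lead to the same state in $K$, with values of $\dot x$ that differ by some $v\ne0$. Appending a common word turns this difference into $\Phi_tv$, which is unbounded by (11). This is impossible, so $\dot z_t=\psi(z_t)$ for a function $\psi$.

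This function is analytic on $\Omega(x_0)$. Changing the last input gives the first identity in (9), and appending the input $0$ gives the second. Lemma 3.4(ii) now contradicts $|(\dot A,\dot B)|=1$. ■

## 4. ESTIMATION OF RECURRENT NEURAL NETWORKS

The main results are Theorem 4.2, on the distance between the outputs of nearby networks, and Theorem 4.3, on the optimal rate. Up to Remark 4.4, $\theta$ is regular and stable.

We begin with two test functions for the Markov chain $(x_t,d_t)$ with $x_0\in K$. For a function $f(x,d)$, write $f_t=f(x_t,d_t)$ and $\mathcal Df=Ef_1-f_0$. Put $a=\alpha$ if $\alpha\le2$, and otherwise fix $a\in(2,\alpha)$.

**LEMMA 4.1.** *There are $\delta>0$ and $k\ge n+1$ such that the following hold for all small $h>0$.*

*(i) There is a function $W$ with $|d|^a\lesssim W\lesssim(|d|+h)^a$ such that $\mathcal DW\le Lh^a$ for $|d|\le\delta$.*

*(ii) If $\alpha\le2$, there is a function $\Psi\ge0$ with $\Psi+h^\alpha\asymp(|d|+h)^\alpha$ and*

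$$
E\Psi_k-\Psi_0\ge ch^\alpha-L(|d_0|+h)^4.\tag{12}
$$

**Proof.** The first two derivatives of $\tanh$ are bounded. Hence, for fixed $t$ and $s$,

$$
|d_1-J_0d_0|\lesssim|d_0|^2+h(1+|u_0|),\qquad E|d_t|^s\lesssim(|d_0|+h)^s.\tag{13}
$$

Put $\gamma=\min(\alpha/2,1)$ and $\zeta=|d|^\gamma+(h/|d|)^\gamma$. For $s\ge\gamma$ and $|d|\ge h$, (10) and (13) give

$$
\mathcal DV_s=(e^{\Lambda(s)}-1)V_s+O(\zeta|d|^s).\tag{14}
$$

On the annulus $h/\delta\le|d|\le\delta$ we have $\zeta\le2\delta^\gamma$. For $|d|\le h/\delta$, any $W$ with the bounds in (i) satisfies $\mathcal DW\le EW_1\lesssim h^a$. To prove (i), it therefore suffices to obtain $\mathcal DW\le0$ on the annulus. If $\alpha>2$, then $\Lambda(a)<0$, and $W=V_a$ works for small $\delta$.

Now let $\alpha=2\gamma\le2$, and put $U=V_{3\gamma}-h^\gamma V_\gamma$. Since $\Lambda(\gamma)<0<\Lambda(3\gamma)$, (14) gives, on the annulus and for small $\delta$,

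$$
\mathcal DU\gtrsim|d|^{3\gamma}+h^\gamma|d|^\gamma=\zeta|d|^\alpha .
$$

Also $|\mathcal DV_\alpha|\lesssim\zeta|d|^\alpha$. For a large constant $\mu$ we therefore have on the annulus

$$
\mathcal D(V_\alpha-\mu U)\le-\zeta|d|^\alpha,\qquad \mathcal D(V_\alpha+\mu U)\ge\zeta|d|^\alpha\ge h^\alpha.\tag{15}
$$

These inequalities remain true if $\delta$ is decreased.

(i) Put $W=V_\alpha-\mu U+\nu|d|^{2\alpha}$. The term $|d|^{3\gamma}$ is the geometric mean of $|d|^\alpha$ and $|d|^{2\alpha}$, so $W\gtrsim|d|^\alpha$ for a large constant $\nu$. The upper bound holds because $d$ is bounded. On the annulus the added term has drift $O(|d|^{2\alpha})$. After decreasing $\delta$, this is at most $\zeta|d|^\alpha$, and (15) gives $\mathcal DW\le0$.

(ii) We have $c|d|^\alpha-Lh^\alpha\le V_\alpha+\mu U\le L|d|^\alpha$. Put

$$
\Psi=\max(V_\alpha+\mu U-\nu_1h^\alpha,\,0),
$$

with $\nu_1$ so large that $\Psi=0$ for $|d|\le h/\delta$. Then $\Psi+h^\alpha\asymp(|d|+h)^\alpha$. Where $\Psi=0$, its drift is nonnegative. Where $\Psi>0$ and $|d|\le\delta$, its drift is at least $h^\alpha$ by (15). Elsewhere $|d|>\delta$ and the drift is bounded. Thus

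$$
\mathcal D\Psi\ge h^\alpha\mathbf 1\{\Psi>0\}-L|d|^4.\tag{16}
$$

Choose $R$ such that $|d|>Rh$ implies $\Psi\ge h^\alpha$, and take $k\ge n+1$ as in Lemma 3.6. If $\Psi_0>0$, sum (16) over $k$ steps and use (13). If $\Psi_0=0$, Lemma 3.6 gives $E\Psi_j\ge ch^\alpha$ for some $j\le k$, and we sum (16) over the remaining steps. Both cases yield (12). ■

Define $\omega(0)=0$ and, for small $h>0$,

$$
\omega(h)=\begin{cases}h^2,&\alpha>2,\\ h^2\log(1/h),&\alpha=2,\\ h^\alpha,&\alpha<2.\end{cases}
$$

The rate (1) satisfies $T\omega(r_T)\asymp1$. Put $\mathcal E=\omega(h)+|\tilde C-C|^2$.

**THEOREM 4.2.** *Let $\theta$ be regular and stable. For all $\tilde\theta$ in an open neighborhood $\mathcal N$ of $\theta$, all initial states, and all $T\ge1$,*

$$
ES_T\le L(1+T\mathcal E),\qquad Ee^{-\beta S_T}\le Le^{-cT\mathcal E}.\tag{17}
$$

*In particular, the upper and lower limits of the mean square output distance $T^{-1}ES_T$ are both of order $\omega(h)+|\tilde C-C|^2$.*

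**Proof.** The last assertion follows from (17) and Jensen's inequality. By continuity we may assume $h>0$. In parts (i) and (ii) we also assume $x_0\in K$.

(i) *The first inequality.* Choose a constant $\kappa_0>0$ such that $W<\kappa_0$ implies $|d|\le\delta$, and a constant $R\ge2$ such that $W\le R\kappa_0$ everywhere. By (3), for every $\epsilon>0$ there is a ball of inputs on which $\|D(Ax+Bu)A\|\le\epsilon$ for all $x\in X$. These inputs give $|d_1|\le\epsilon|d_0|+L_\epsilon h$. Taking $\epsilon$ small, we find a constant $L_1$ such that, from every state and with probability at least $c$,

$$
W_1\le W_0/(4R)+L_1h^a .
$$

Let $4L_1h^a\le\kappa\le\kappa_0$. If $\kappa\le W_0\le R\kappa$, this event implies $W_1\le\kappa/2$. Together with Lemma 4.1(i), this gives

$$
\mathcal D\min(W,\kappa)\le Lh^a-c\kappa\,\mathbf 1\{\kappa\le W\le R\kappa\}.
$$

Summing over time, we obtain

$$
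E\,\#\{t\le T:\kappa\le W_t\le R\kappa\}\lesssim1+Th^a/\kappa.\tag{18}
$$

Apply (18) to all levels $\kappa_j=\kappa_0R^{-j}$, $j\ge0$, that are at least $4L_1h^a$. Below these levels $|d|\lesssim h$, and everywhere $|d|^2\lesssim W^{2/a}$. Hence

$$
E\sum_{t\le T}|d_t|^2\lesssim Th^2+\sum_j\kappa_j^{2/a}+Th^a\sum_j\kappa_j^{2/a-1}\lesssim1+T\omega(h).
$$

Indeed, the last sum is of order $h^{2-a}$, $\log(1/h)$, or $1$ according as $a>2$, $a=2$, or $a<2$. Since $|\Delta_t|\lesssim|d_t|+|\tilde C-C|$, the first inequality follows.

(ii) *The second inequality.* We claim that there is a function $\Xi\ge0$, bounded uniformly in $h$, with

$$
E\Xi_k-\Xi_0\ge c\,\omega(h)-L(|d_0|+h)^2.\tag{19}
$$

For $\alpha>2$ take $\Xi=0$, and for $\alpha<2$ take $\Xi=\Psi$.

For $\alpha=2$ put $Y=\Psi+h^2\asymp(|d|+h)^2$. Let $\bar Y\ge1$ be a constant upper bound for $Y$, and take $\Xi=Y\log(e\bar Y/Y)$. The inequality $\log\xi\le\xi-1$, applied to $\xi=Y_k/Y_0$, gives

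$$
\Xi_k-\Xi_0\ge(Y_k-Y_0)\log(\bar Y/Y_0)-(Y_k-Y_0)^2/Y_0 .
$$

By (12) and (13), the expectation of the right-hand side is at least $(ch^2-LY_0^2)\log(\bar Y/Y_0)-LY_0$. Now (19) follows from

$$
h^2\log(\bar Y/Y_0)\ge h^2\log(\bar Y/h^2)-Y_0,\qquad Y_0^2\log(\bar Y/Y_0)\le\bar YY_0 .
$$

In all three cases put $f=1-\epsilon\Xi$, with $\epsilon$ so small that $1/2\le f\le1$. The variable $S_k$ is bounded, so $1-e^{-\beta S_k}\gtrsim S_k$. By Lemma 3.1(ii) and (19),

$$
\begin{aligned}
E[e^{-\beta S_k}f_k]&\le Ef_k-cES_k\\
&\le f_0-\epsilon c\,\omega(h)+\epsilon L(|d_0|+h)^2-c(|d_0|^2+|\tilde\theta-\theta|^2).
\end{aligned}
$$

For a sufficiently small fixed $\epsilon$, this is at most $f_0-c\mathcal E\le e^{-c\mathcal E}f_0$. Iteration over blocks of length $k$ proves the second inequality.

(iii) *General $x_0$.* By Lemma 3.3(ii), the entrance time into $K$ has bounded mean. The first inequality follows from the strong Markov property. For the second, condition on the states at time $\lfloor T/2\rfloor$. The probability that the chain is still outside $K$ is at most $Le^{-cT}$, and $\mathcal E$ is bounded. ■

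We measure the error in the recurrent and input weights by the pseudometric

$$
\rho(\tilde\theta,\theta)=\min_{G\in\mathcal G_n}|(G\tilde AG'-A,\;G\tilde B-B)|.
$$

Part (iii) of the next theorem is modeled on the countability theorem for points of superefficiency in Vovk (2009).

**THEOREM 4.3.** *Let $r_T=r_T(\theta)$ be given by (1).*

*(i) For every regular stable $\theta$ in the interior of $\Theta$ and every $x_0\in X$, there are random $G_T\in\mathcal G_n$ such that $(\hat A,\hat B,\hat C)=G_T\hat\theta_T$ satisfies*

$$
\hat A-A=O_P(r_T),\qquad \hat B-B=O_P(r_T),\qquad \hat C-C=O_P(T^{-1/2}).
$$

*(ii) For every regular stable $\theta$, every $x_0$, and every sequence of possibly randomized estimators $\check\theta_T$,*

$$
\liminf_{T\to\infty}\ \sup_{\tilde\theta:\ h\le r_T,\ \tilde C=C}P_{\tilde\theta}\big(\rho(\check\theta_T,\tilde\theta)\ge r_T/2\big)>0 .
$$

*(iii) Fix $C$, $x_0$, and a sequence of estimators. There are at most countably many $(A,B)$ for which $\theta$ is regular and stable and $\rho(\check\theta_T,\theta)=o_P(r_T(\theta))$ under $P_\theta$.*

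**Proof.**

(i) Put $M_T=\sum_{t=1}^T\varepsilon_t'\Delta_t$. The function (4) is proportional to

$$
Z(\tilde\theta)=\exp(2\beta M_T-\beta S_T),
$$

which is invariant under $\mathcal G_n$. The vector $\Delta_t$ is determined by the past, and $8\beta^2\tau^2=\beta$. Hence $E\exp(4\beta M_T-\beta S_T)=1$, and the Cauchy–Schwarz inequality gives

$$
EZ(\tilde\theta)\le(Ee^{-\beta S_T})^{1/2}.\tag{20}
$$

Let $\mathcal B_T(R)=\{h\le Rr_T,\ |\tilde C-C|\le RT^{-1/2}\}$, and let $v_T$ be the volume of $\mathcal B_T(1)$. On $\mathcal B_T(1)$, (17) gives

$$
E|\log Z|\le2\beta\tau(ES_T)^{1/2}+\beta ES_T\lesssim1 .
$$

Jensen's inequality, applied to the average of $Z$ over $\mathcal B_T(1)$, therefore yields

$$
v_T\Big/\int_\Theta Z=O_P(1).\tag{21}
$$

On the compact set $\Theta\setminus\mathcal G_n\mathcal N$, Lemma 3.1(i) and continuity give $ES_{n+1}\ge c$, uniformly in both initial states. Hence $Ee^{-\beta S_{n+1}}\le1-c$. By the Markov property and (20), $EZ\lesssim e^{-cT}$ on this set.

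On $\mathcal N$, which we may take small, $T\omega(h)\gtrsim(h/r_T)^{\min(\alpha,1)}$ whenever $h\ge r_T$. For $\alpha=2$ this holds because $h\log(1/h)$ is increasing for small $h$. Insert (17) into (20), and rescale $(\tilde A-A,\tilde B-B)$ by $r_T$ and $\tilde C-C$ by $T^{-1/2}$. The resulting bound is dominated by an integrable function that does not depend on $T$. Consequently

$$
v_T^{-1}E\int_{\Theta\setminus\mathcal G_n\mathcal B_T(R)}Z\le\epsilon(R)+Lv_T^{-1}e^{-cT},
$$

where $\epsilon(R)\to0$ as $R\to\infty$. The last term tends to zero because $v_T^{-1}$ grows polynomially. By (21) and Markov's inequality,

$$
\lim_{R\to\infty}\limsup_{T\to\infty}P\big(\hat\theta_T\notin\mathcal G_n\mathcal B_T(R)\big)=0 .
$$

(ii) Let $\tilde C=C$ and $\tilde x_0=x_0$. The conditional law of $u_t$ given $y_t$ and the past does not involve the parameter. The Kullback–Leibler divergence between the two laws of the record is therefore

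$$
\mathrm{KL}_T(\theta,\tilde\theta)=ES_T/(2\tau^2).
$$

By (17), it is bounded for $h\le r_T$ and large $T$.

Since $GB\ne B$ for $G\ne I$, we have $\rho(\tilde\theta,\theta)=h$ for small $h$. No estimate is then at distance less than $h/2$ from both points. The Bretagnolle–Huber inequality states that $P(F)+Q(F^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for every event $F$ (Tsybakov, 2009, Lemma 2.6). Thus

$$
P_\theta\big(\rho(\check\theta_T,\theta)\ge h/2\big)+P_{\tilde\theta}\big(\rho(\check\theta_T,\tilde\theta)\ge h/2\big)\ge\tfrac12e^{-\mathrm{KL}_T(\theta,\tilde\theta)}.\tag{22}
$$

Taking $h=r_T$ proves (ii).

(iii) For integers $i,j\ge2$, let $F_{ij}$ be the set of regular stable $\theta$ with the given $C$ such that, for all $T\ge j$,

- $r_{T+1}(\theta)\ge r_T(\theta)/2$;
- $\mathrm{KL}_T(\theta,\tilde\theta)\le i$ whenever $h\le r_T(\theta)$ and $\tilde C=C$;
- $P_\theta(\rho(\check\theta_T,\theta)\ge r_T(\theta)/4)<e^{-i}/4$.

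Every point described in (iii) lies in some $F_{ij}$. It suffices to show that all points of $F_{ij}$ are isolated.

Suppose that $\theta,\tilde\theta\in F_{ij}$ satisfy $0<\rho(\tilde\theta,\theta)=h\le r_j(\theta)$. Put $\bar r_T=\max(r_T(\theta),r_T(\tilde\theta))$, and let $T\ge j$ be the last time at which $\bar r_T\ge h$. Then $h>\bar r_{T+1}\ge\bar r_T/2$, so the left-hand side of (22) is less than $e^{-i}/2$. The divergence taken from the point with the larger $r_T$ is at most $i$. This contradicts (22), with the two points interchanged if necessary. ■

**Remark 4.4.**

(i) The rate for $C$ is also optimal. Apply the two-point argument to $\tilde C=(1+T^{-1/2})C$ with $h=0$.

(ii) The number of neurons need not be known if an upper bound $\bar n$ is given. For $q\le\bar n$, let $I_q$ be the integral of (4) over the networks with $q$ neurons in a ball of the same radius as $\Theta$. Let $\hat n$ be the least $q$ with $I_q\ge e^{-\sqrt T}\max_jI_j$. Then $P(\hat n=n)\to1$. To see this, normalize all integrands to $Z$. By (20), every $I_q$ is $O_P(1)$, and by (21), $v_T/I_n=O_P(1)$. For $q<n$, pad the network with zero weights. Its input matrix then has a zero row, so it lies outside $\mathcal G_n\mathcal N$ for small $\mathcal N$, and $I_q=O_P(e^{-cT})$.

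It remains to see which rates occur. Replacing $(A,B)$ by $(gA,gB)$ amounts to using the sigmoid $\tanh(g\xi)$. As $g\to\infty$, this sigmoid tends to the Heaviside function with values $\pm1$.

**THEOREM 4.5.**

*(i) Let $\theta$ be regular and put $\theta_g=(gA,gB,C)$. If $0<g<1/\|A\|$, then $\theta_g$ is stable with $\alpha=\infty$. It is also stable for all large $g$, and $\alpha(\theta_g)\to1$ as $g\to\infty$. In every dimension, the set of regular stable networks with $\alpha<2$ has nonempty interior.*

*(ii) For every $s\in(0,\infty)$ there is a regular stable network, with exogenous standard Gaussian inputs, whose index is $s$.*

**Proof.**

(i) The first assertion follows from $\|\Phi_t\|\le(g\|A\|)^t$. Let $g\ge1$. Given $x_0=x$, each coordinate of $z=Ax+Bu_0$ is Gaussian, with bounded mean and fixed positive variance. Hence $E\operatorname{sech}^{2s}(gz_i)\asymp1/g$ for fixed $s>0$. For the network $\theta_g$ it follows that

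$$
E_x|J_0v|^s\asymp g^s\sum_i|A_iv|^s\,E\operatorname{sech}^{2s}(gz_i)\asymp g^{s-1}|v|^s .
$$

This holds uniformly in $x\in X$ and locally uniformly in $\theta$. Thus $\Lambda(s)=(s-1)\log g+O(1)$, which is eventually negative for $s<1$ and eventually positive for $s>1$. The remaining assertions follow.

(ii) We first show that $\Lambda(s)=0$ implies stability and $\alpha=s$. By convexity it suffices to exclude $\Lambda(s/2)=0$. In that case, for $x_0\in K$ and $v\ne0$, the positive martingale $V_{s/2}(x_t,\Phi_tv)$ is bounded in $L^2$ by (11). Its limit is therefore nonzero with positive probability. By (3), however, at each step it falls below half its value with conditional probability bounded below. This happens infinitely often almost surely, a contradiction.

Next let $\Gamma=0$, $\Sigma=I$, and $m=n$, and let $B$ be invertible, so that $K=X$. By (11) and sub- and supermultiplicativity,

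$$
\Lambda(s)=\inf_t\frac1t\log\max_{x,|v|=1}E_x|\Phi_tv|^s=\sup_t\frac1t\log\min_{x,|v|=1}E_x|\Phi_tv|^s .
$$

Hence $\Lambda(s)$ is continuous along the path $(gA,B,C)$, $0<g\le1$, and it is negative for small $g$. It remains to find one regular network with invertible $B$ and $\Lambda(s)>0$.

Let $q\ge6$. Choose $f(\xi)=\sum_{i=1}^nw_i\tanh(\ell_i\xi)$, with all $w_i,\ell_i\ne0$, such that $f$ and its derivative are within $1$ of $\sin q\xi$ and its derivative on $[-4,4]$. This is possible because the derivatives of $\tanh(\ell\xi)$ with respect to $\ell$ at $\ell=0$ include nonzero multiples of all odd powers of $\xi$.

Regard $\ell$ and $w$ as column vectors, and put $A=\ell w'$ and $B=\ell e_1'$. With $\xi=w'x_0+u_{0,1}$ we have

$$
w'x_1=f(\xi),\qquad w'J_0v=\frac{df}{d\xi}(\xi)\,w'v,\qquad |J_0v|\le|\ell|\,|w'v| .
$$

If $|w'x_0|\le3$, the event $\{|u_{0,1}|\le1,\ |\cos q\xi|\ge1/2\}$ has probability at least $2p_0$, where $p_0>0$ is an absolute constant. Its intersection with $\{|u_0|\le R\}$ has probability at least $p_0$ for large $R$. On this intersection $|w'x_1|\le2$ and $|w'J_0v|\ge(q/3)|w'v|$. Consequently the set

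$$
\{(x,v):\ |w'x|\le3,\ \ 0<|v|\le|\ell|\,|w'v|\}
$$

is nonempty and is mapped into itself on this event, with a uniform margin in both inequalities.

Now replace $A,B$ by $A+\epsilon I,B+\epsilon I$. By homogeneity in $v$ and compactness, for small $\epsilon>0$ the same event still maps the set into itself and multiplies $|w'v|$ by at least $q/4$. For small $\epsilon$ both matrices are invertible, and the network is regular for any $C\ne0$. Thus $\Lambda(s)\ge\log(p_0(q/4)^s)$, which is positive for large $q$. ■

Theorems 4.3 and 4.5 have the following consequence.

**COROLLARY 4.6.** *For every $r\ge1/2$ there is a stable tanh network for which the optimal rate of estimation of $(A,B)$ is exactly $T^{-r}$. For every regular network, the exponent of the optimal rate tends to $1$ in the Heaviside limit.*

## 5. DISCUSSION

A single dynamical quantity determines the optimal rate for all regular stable Elman networks. The root-$T$ rate of linear systems is optimal exactly when $\Lambda(2)<0$. When $\alpha<2$, a change of size $h$ in any direction of $(A,B)$ changes the output by order $h^\alpha$ in mean square. At the critical scale $h=r_T$, inequality (18) shows that the states differ by more than a fixed amount at only a bounded expected number of dates. In this respect a smooth network behaves like a threshold model. The Heaviside function is exceptional for exact identifiability, but the exponent $1$ reached in the Heaviside limit is one value in a continuum, and smooth networks can exceed it.

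Several questions remain. We have not derived a limit distribution, and we make no claim that the estimator can be computed in polynomial time. For reducible $A$, different blocks of weights may have different rates. The case $\lambda\ge0$ needs other methods, because the first inequality in (17) rests on stability.
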